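# Optimal Classical and Quantum Gibbs Sampling from Gradients Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of sampling a Gibbs state $p\propto e^{-V}$ on the torus $\mathbb T^d$ when the oracle reveals derivatives of $V$ but not its value. Consider $s$-Gevrey potentials with barrier amplitude $\alpha=e^{\max V-\min V}$ and radius $\rho\ll\alpha^{-1/d}$. The classical query complexity is $\tilde\Theta(\alpha^{1-1/d}/\rho)$. The quantum query complexity is $\tilde\Theta(\alpha^{1/2-1/d}/\rho)$ for $d\ge2$ and $\tilde\Theta(1/\rho)$ for $d=1$. Up to logarithms, there is therefore no quantum speedup on the circle, while in two dimensions a quantum sampler removes the dependence on the barrier altogether. The lower bounds hold even for real-analytic potentials, against exact derivatives of any finite order. To reach the analytic case, we show that adding a tiny random trigonometric polynomial prevents both classical and quantum algorithms from exploiting analytic continuation.

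## 1. Introduction

Many samplers for continuous distributions never evaluate the energy. Langevin dynamics follows the force $-\nabla V$, and quantum samplers built from the Witten Laplacian [1, 2] query the same vector field coherently. Olivucci et al. [1] used such a sampler to prove a quantum–classical separation on the torus. Their potentials have two main parameters: the barrier amplitude $\alpha$, and the Gevrey radius $\rho$, the length below which the landscape is smooth. Their quantum algorithm makes $\tilde O(\sqrt\alpha/\rho)$ gradient queries, whereas classical algorithms need $\Omega(\alpha)$ queries once $1/\rho$ is somewhat larger than $\alpha^{1/d}$. The resulting ratio, about $\alpha^{1/2-1/d}$, gives no separation in one or two dimensions.

The factor $1/\rho$ appears on only one side of this comparison. It cannot appear in a lower bound that allows evaluations of $V$, because rejection sampling is insensitive to roughness. An algorithm that sees only slopes, however, must integrate in order to compare two points. We ask what sampling costs when the height of the landscape has to be reconstructed in this way.

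We answer the question in every dimension. Up to logarithms and powers of $d$, the complexities are as follows.

| | classical | quantum |
|---|---|---|
| $d=1$ | $1/\rho$ | $1/\rho$ |
| $d=2$ | $\alpha^{1/2}/\rho$ | $1/\rho$ |
| $d=3$ | $\alpha^{2/3}/\rho$ | $\alpha^{1/6}/\rho$ |
| any $d\ge2$ | $\alpha^{1-1/d}/\rho$ | $\alpha^{1/2-1/d}/\rho$ |
| bounds of [1] | $\ge\alpha$ | $\le\alpha^{1/2}/\rho$ |

Thus the factor $1/\rho$ in the quantum bound of [1] is necessary, but the factor $\sqrt\alpha$ is not. At a given radius, quantum computation more than halves the exponent of the barrier for every $d\ge2$.

The upper bounds have a geometric explanation. Sampling amounts to comparing the heights of about $\alpha$ random points. A network of length about $\alpha^{1-1/d}$ joins these points [3], and integration along it costs about $1/\rho$ queries per unit length. A quantum algorithm must carry the height with it as it moves, which turns the task into spatial search. We use the recursion of Aaronson and Ambainis [4].

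The lower bounds are our main contribution. An oracle algorithm is free to jump around, and it might hope to integrate quickly because the barrier keeps all partial integrals small. We rule this out by showing that a drift in a bounded walk cannot be detected without reading a $1/\operatorname{polylog}$ fraction of the steps, even quantumly. The closest earlier results concern Dyck languages of bounded depth [5, 6]. The recursive construction of [5] loses a factor of two per level, which is a superpolylogarithmic loss at polylogarithmic depth. We instead apply the polynomial method [7] to Haar noise with band-limited coefficient densities. Childs [8] and Augustino et al. [9] recently used Fourier support in a related way for real matrix queries.

A further obstacle arises at $s=1$. The hard instances of [1] are flat outside a small patch, which no nonconstant analytic function can be, and their separation accordingly requires $s>1$. Approximating them by analytic functions is not enough, since one exact answer can read off the position of the patch from an arbitrarily small tail. We prove a general transfer theorem that removes this obstacle for all oracles of finite order. Random noise is a familiar tool in lower bounds for exact linear information [10]. The quantum half of our proof works with a purified oracle in the Fourier basis, as in Zhandry's recording method [11].

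Other lower bounds for non-log-concave sampling allow function values [12, 13], and so do not measure the cost of integration. Gradient-only samplers of high accuracy are known for log-concave targets and diffusion models [14, 15]. We know of no earlier matching bounds in the barrier and the radius, and of no earlier lower bound for the analytic class of [1].

Section 2 states the results. Section 3 gives the algorithms, Section 4 constructs the hard instances, and Section 5 combines them. Appendices A and B contain the deferred proofs.

## 2. Statement of the Main Result

*Setting.* Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. We absorb the inverse temperature into the potential, so that $V=\beta E$ and $p\propto e^{-V}$. Integrals, convolutions and Fourier coefficients on the torus refer to the uniform probability measure. For $a\in\mathbb N^d$, write $|a|=\sum_ja_j$ and $a!=\prod_ja_j!$.

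*Instance class.* We use the classes of [1], viewed as sets of potentials.

**Definition 1.** For $s\ge1$, let
$$[V]_{s,\rho}=\sup_{a\ne0}\frac{\rho^{|a|}\|\partial^aV\|_\infty}{(a!)^s}.$$
The class $\mathscr W^s(\alpha,\xi,\rho)$ consists of the smooth $V$ with $[V]_{s,\rho}\le\xi$ and $\max V-\min V\le\log\alpha$.

The class grows with $s$, $\alpha$ and $\xi$, and its members are real-analytic when $s=1$. Throughout, $\xi\ge\frac12$ and $0<\rho\le1$.

*Query model.* Fix a finite $k\ge1$. The *derivative oracle* of order $k$ returns
$$\phi(V,x)=(\partial^aV(x))_{1\le|a|\le k}.$$
The *full oracle* also returns $V(x)$.

A classical algorithm receives exact real answers. Its queries and its output are Borel functions of the earlier answers and a random seed.

A quantum algorithm draws a classical seed and then chooses a finite set $X\subset\mathbb T^d$ and a Borel encoding $\operatorname{enc}$ of answers by bit strings of a fixed length, as in [16]. It alternates arbitrary unitaries with the query
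$$|x\rangle|w\rangle\mapsto|x\rangle|w\oplus\operatorname{enc}(\phi(V,x))\rangle,\qquad x\in X,$$
and ends with a measurement and classical postprocessing. Neither $|X|$ nor the precision is restricted.

We write $N_{\rm cl}$ and $N_{\rm q}$ for the least worst-case number of queries with which the output law is within total variation distance $\varepsilon$ of $p$, for every potential in the class. Tildes hide factors polynomial in $d$ and $\log(k\alpha\xi/\rho\varepsilon)$, where the polynomial depends only on $s$. We write $t_+=\max\{t,0\}$.

*The main result.* Set $\alpha_0=10^{12}$. We make no attempt to optimize constants or logarithms.

**Theorem 1 (Sampling from derivatives).** *There is an absolute constant $C_0\ge1$ with the following property. Let $d,k\ge1$, $s\ge1$, $\alpha\ge\alpha_0$ and $0<\varepsilon\le\frac1{10}$, and suppose that*
$$\frac1\rho\ge C_0\,d\,\lambda^2\alpha^{1/d},\qquad\lambda:=\log\frac{dk\alpha}\rho.\tag{1}$$
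*Then, on $\mathscr W^s(\alpha,\xi,\rho)$ with the derivative oracle of order $k$,*
$$N_{\rm cl}=\tilde\Theta\!\left(\frac{\alpha^{1-1/d}}\rho\right),\qquad N_{\rm q}=\tilde\Theta\!\left(\frac{\alpha^{(1/2-1/d)_+}}\rho\right).\tag{2}$$
*The upper bounds use only the gradient. The lower bounds hold already for the trigonometric polynomials in $\mathscr W^1(\alpha,\frac12,\rho)$.*

Up to the suppressed factors, the radius chosen in [1] is the largest one allowed by (1). In fixed dimension the condition can be dropped.

**Corollary 1 (All barrier amplitudes).** *Fix $d$, $k$ and $s$. For all sufficiently small $\rho$, all $\alpha\ge\alpha_0$ and all $\varepsilon\le\frac1{10}$, the estimates (2) hold with $\alpha$ replaced by $\min\{\alpha,\rho^{-d}\}$. The suppressed power of the logarithm may depend on $d$.*

The same tools show that analyticity does not help an algorithm that also sees values.

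**Theorem 2 (Analytic potentials with values).** *Under the hypotheses of Theorem 1, in particular for $s=1$, the full oracle of order $k$ gives $N_{\rm cl}=\Omega(\alpha)$ and $N_{\rm q}=\Omega(\sqrt\alpha)$, with absolute constants. Conversely, $N_{\rm cl}=\tilde O(\alpha)$ and $N_{\rm q}=\tilde O(\sqrt\alpha)$.*

**Remark 1.** For $d\ge2$, withholding the value of $V$ multiplies both complexities by $\tilde\Theta(\alpha^{-1/d}/\rho)$, and their ratio is $\tilde\Theta(\sqrt\alpha)$. For $d\ge3$, the exponents of $\alpha$ in (2) have ratio $2(d-1)/(d-2)$, which is four when $d=3$. The speedup in the total number of queries is still at most quadratic, because both sides pay the factor $1/\rho$.

## 3. Upper Bounds for Gibbs Sampling from Gradients

**Theorem 3.** *For all $\alpha\ge2$ and $0<\varepsilon\le\frac1{10}$, on $\mathscr W^s(\alpha,\xi,\rho)$ with the gradient oracle,*
$$N_{\rm cl}=\tilde O\!\left(\alpha+\frac{\alpha^{1-1/d}}\rho\right),\qquad N_{\rm q}=\tilde O\!\left(\sqrt\alpha+\frac{\alpha^{(1/2-1/d)_+}}\rho\right).$$

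Throughout this section, $\delta=\varepsilon/7$ and $J=\lceil\log_9\alpha\rceil$.

### 3.1 Heights from line integrals

**Lemma 1.** *Let $[V]_{s,\rho}\le\xi$, let $0<\eta<1$, and set $b=\lceil\log_2(4\pi\xi/\rho\eta)\rceil$. The increment of $V$ along an axis-parallel segment of length $u\le2\pi$ can be computed to within $\eta$ from $O(b^{s+1}(1+u/\rho))$ rounded gradients at predetermined points.*

The proof is by polynomial interpolation and is given in Appendix A.

Build a nine-ary tree of depth $J$ whose root is the box $[0,2\pi)^d$. The children of a box are obtained by two successive trisections, with the coordinates taken in cyclic order. A box at level $j$ has measure $9^{-j}$ and sides at most $6\pi\,9^{-j/d}$. We call its lowest corner its *anchor*.

Join the origin to a point $x$ through the anchors of the boxes that contain $x$. This path has $J+1$ legs. Leg $j$ lies in a box of level $j$ and consists of at most $d$ axis-parallel segments. Let $\hat V(x)$ be the sum of the estimates of Lemma 1 along the path, with $\eta=\delta/(d(J+1))$. Then $\hat V$ is a deterministic Borel function, and
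$$\|\hat V-(V-V(0))\|_\infty\le\delta.$$
Hence $\hat p\propto e^{-\hat V}$ is within $2\delta$ of $p$ in total variation. A leg at level $j$ costs at most
$$C_j=\tilde O(1+9^{-j/d}/\rho)\tag{3}$$
queries.

### 3.2 From sampling to minimization

We use the Poisson form of the Gumbel-max trick [17]. Draw a Poisson process of unit intensity on $\mathbb T^d\times(0,\infty)$, and give the point $(x,t)$ the *score* $\log t+\hat V(x)$. The point of least score is the *winner*. The points with $t\le2\alpha\log(1/\delta)$ are the *candidates*, and they can be drawn without any query.

**Lemma 2.** *The position of the winner has law $\hat p$. Except with probability $4\delta$, all of the following hold:*

1. *The winner is a candidate, and its score has absolute value at most $\log(\alpha/\delta)+1$.*
2. *Every other score exceeds the winner's by more than $\delta$.*
3. *Each leaf contains $O(\log(\alpha/\delta))$ candidates.*

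*Proof.* Let $\hat Z=\int e^{-\hat V}$ and $u=\hat Zte^{\hat V(x)}$. By the mapping theorem, the pairs $(x,u)$ form a Poisson process with intensity $\hat p(x)\,dx\,du$. The score equals $\log u-\log\hat Z$, so the position of the winner has law $\hat p$.

Let $u_1<u_2$ be the two smallest values of $u$. Then $u_1$ is a standard exponential variable and $u_1/u_2$ is uniform on $(0,1)$. Except with probability $3\delta$, we have $\delta\le u_1\le\log(1/\delta)$ and $u_1/u_2<e^{-\delta}$. Items 1 and 2 follow, since $e^{-\hat V}/\hat Z\le2\alpha$ and $|\log\hat Z|\le\log\alpha+\delta$.

The number of candidates in a leaf is Poisson with mean at most $2\log(1/\delta)$. A Chernoff bound and a union bound over the at most $9\alpha$ leaves give item 3. ∎

If item 3 fails, our algorithms stop with an arbitrary output. We may therefore let $C_J$ in (3) cover the last legs of all candidates in one leaf.

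### 3.3 Quantum search along the tree

Given a threshold, call a leaf *marked* if it contains a candidate whose score is at most the threshold. The next lemma is the recursion of [4], with the height carried in a register.

**Lemma 3.** *There is a quantum procedure with $O(J^2\log(1/\delta')\sum_{j=0}^J3^jC_j)$ queries that never returns an unmarked leaf, and that returns a marked leaf with probability at least $1-\delta'$ if one exists.*

*Proof.* Fix $w\in(0,1]$. We define unitaries $U_J,\dots,U_0$, where $U_j$ is controlled by the name of a level-$j$ box and the estimated height of its anchor.

The unitary $U_J$ computes whether the leaf is marked, raises a flag with probability $w$ if it is, and uncomputes its workspace. For $j<J$, let $B_j$ prepare a uniform superposition over the nine children, compute the height of the child's anchor into a fresh register, and apply $U_{j+1}$. Let $U_j$ be $B_j$ followed by one round of amplitude amplification [18], performed on the target registers of $B_j$.

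The unitary $U_j$ uses $B_j$ or its inverse three times. Its query cost $T_j$ therefore satisfies $T_j=3T_{j+1}+O(C_j)$, and $T_0=O(\sum_j3^jC_j)$.

If $B_j$ raises the flag with probability $P$, the amplification multiplies the flagged component by $3-4P$. In particular, the flag is only ever raised at marked leaves. Let $P_v$ be the probability that $U_j$ raises the flag when started at the box $v$. With $c$ ranging over the children of $v$,
$$P_v=\Big(1-\frac4{27}\sum_cP_c\Big)^2\sum_cP_c.$$
Let $m_v$ count the marked leaves below $v$, and let $m$ be their total number. If $wm\le1/J$, induction from the leaves gives
$$\Big(1-\frac1{3J}\Big)^{J-j}wm_v\le P_v\le wm_v.$$

If $m\ge1$, one of the values $w=2^{-i}/J$ with $0\le i\le4J$ satisfies $1/(2J)\le wm\le1/J$. For this value, $U_0$ succeeds with probability at least $1/(3J)$. Run $U_0$ for each of these values $O(J\log(1/\delta'))$ times. ∎

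*Proof of Theorem 3.* The classical algorithm evaluates every leg of the tree and every candidate, and outputs the position of the best candidate. Its cost is $O(\sum_j9^jC_j)$.

The quantum algorithm performs a binary search on the threshold, using Lemma 3, until it has located the least score to within $\delta$. On the event of Lemma 2, only the winner's leaf is then marked. The algorithm finds this leaf and evaluates its candidates classically. We choose $\delta'$ so that all the searches together fail with probability at most $\delta$. The cost is $\tilde O(\sum_j3^jC_j)$.

In both cases the total variation error is at most $2\delta+4\delta+\delta=\varepsilon$. Substituting (3) and $9^J\le9\alpha$ gives the stated bounds. ∎

## 4. Lower Bounds for Gibbs Sampling from Derivatives

As in the hide-and-seek argument of [1], we place a deep well at one of about $\alpha$ locations. In our instances, however, landing in the well does not reveal it. Every location is surrounded by rough terraces, and the well is distinguished only by their net descent.

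### 4.1 Hiding a drift in a bounded walk

Let $n=2^\ell\ge2$ and $H\ge5$. A *walk* is a vector $z\in(\frac1n\mathbb Z)^n$, with partial sums $S_i=z_1+\dots+z_i$ and $S_0=0$. For $\theta\in\{0,H\}$, let
$$\mathcal Z_\theta=\{z:\ |S_i-\theta i/n|\le2\text{ for all }i\}.$$
These two sets are finite and disjoint. A query returns one entry $z_i$.

**Lemma 4 (Drift detection).** *There are distributions $\nu_0$ on $\mathcal Z_0$ and $\nu_H$ on $\mathcal Z_H$ under which the acceptance probabilities of any $q$-query quantum algorithm differ by at most*
$$\frac1{100}+\frac{24\,qH\ell^3}n.$$

The proof is in Appendix B.1.

The problem $\mathrm{Drift}_M$ takes $M$ walks as input. Either all of them lie in $\mathcal Z_0$, or exactly one lies in $\mathcal Z_H$ and the others lie in $\mathcal Z_0$. The task is to accept in the second case and reject in the first, with error at most $\frac13$.

**Lemma 5.** *$\mathrm{Drift}_M$ requires $\Omega\big(Mn/(H\ell^3)\big)$ classical queries and $\Omega\big(\sqrt M\,n/(H\ell^3\log(nH))\big)$ quantum queries.*

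*Proof.* The classical bound is a standard embedding argument (compare [19]). Suppose an algorithm makes $q$ queries. Under $\nu_0^{\otimes M}$, some fixed position receives at most $q/M$ of them in expectation. Put a challenge walk in this position, and draw the other walks from $\nu_0$. Accept if the algorithm accepts, or as soon as it attempts more than $10q/M$ queries to the challenge. This test accepts with probability at least $\frac23$ under $\nu_H$, and at most $\frac13+\frac1{10}$ under $\nu_0$. Lemma 4 gives the claim.

For the quantum bound, write each entry with $O(\log(nH))$ bits. Distinguishing $\mathcal Z_0$ from $\mathcal Z_H$ is then a partial Boolean function $g$. By Lemma 4, its bounded-error quantum query complexity is $Q(g)=\Omega(n/(H\ell^3))$.

All partial Boolean functions satisfy $Q(F\circ g)=\Omega(Q(F)Q(g))$. Indeed, $Q=\Theta(\mathrm{Adv}^\pm)$ [20, 21], and $\mathrm{Adv}^\pm(F\circ g)\ge\mathrm{Adv}^\pm(F)\,\mathrm{Adv}^\pm(g)$ [20, 22]. Take $F$ to be the OR of $M$ bits of which at most one is set, so that $Q(F)=\Omega(\sqrt M)$ [23]. Since an entry query costs $O(\log(nH))$ bit queries, the claim follows. ∎

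### 4.2 Hiding mass in an analytic landscape

Convolution with a compactly supported kernel is local but does not give an analytic function. Convolution with a trigonometric polynomial gives an analytic function but is not local. The next theorem makes the two indistinguishable.

**Theorem 4 (Analytic masking).** *Let $d,k,q\ge1$, $L\ge1$ and $0<\rho\le1$. There exist*

- *a radius $r=O\big(\rho L\log(2dkqL/\rho)\big)$, with an absolute constant;*
- *a $C^k$ probability density $\kappa$ on $\mathbb T^d$, supported in $\{\|x\|_\infty\le r/2\}$;*
- *a trigonometric polynomial $\kappa^\flat$ and a random trigonometric polynomial $R$,*

*such that the following hold for every measurable $f$ with $|f|\le L$.*

*(a) The potential $W=f*\kappa^\flat+R$ always satisfies $[W]_{1,\rho}\le\frac12$ and $\|W-f*\kappa\|_\infty\le\frac12$.*

*(b) Let a classical or quantum algorithm make at most $q$ queries to the full oracle of order $k$. Its output laws on $W$ and on $f*\kappa+R$, each averaged over $R$, are within $\frac1{50}$ in total variation.*

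The proof is in Appendix B.2. The two convolutions are so close that, at any $2q+1$ points, their difference can be imitated by a negligible change in the coefficients of $R$. This handles classical algorithms. A quantum algorithm can query all points in superposition, so we assemble these separate changes into one unitary acting on a purification of $R$.

### 4.3 The hard instances: terraced cells

Assume the hypotheses of Theorem 1, and set $H=\log\alpha-5$. Apply Theorem 4 with $L=H+2$ and $q=\lceil\alpha/\rho\rceil$. Enlarging the radius if necessary, we may take $r=C\rho\lambda^2$ for an absolute constant $C$.

Let $M$ be the largest power of two not exceeding $10^{-7}\alpha$, so that $M\ge2^{16}$. Divide $[0,2\pi)^d$ into $M$ congruent *cells* by bisecting the coordinates in cyclic order. Every side of a cell has length at least $\tau=\pi\alpha^{-1/d}$.

Let $n$ be the largest power of two with $(n+1)r\le\tau/(4d)$. For large $C_0$, condition (1) ensures that $n\ge2$, and then
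$$n=\Theta\!\left(\frac{\alpha^{-1/d}}{d\lambda^2\rho}\right).\tag{4}$$

Let $t(x)$ be the $\ell^\infty$ distance from $x$ to the union of the faces of the cells, and let $i(x)=\min\{n,\lfloor t(x)/r\rfloor\}$. Given an input $(z^c)_c$ to $\mathrm{Drift}_M$, indexed by the cells, define
$$f(x)=-S^c_{i(x)}\qquad\text{for $x$ in cell }c.$$
Call a cell *deep* if its walk lies in $\mathcal Z_H$.

**Proposition 1.** *For every input and every $R$, the potential $W=f*\kappa^\flat+R$ lies in $\mathscr W^1(\alpha,\frac12,\rho)$. Moreover:*

1. *A deep cell has Gibbs mass at least $0.99$ under $W$. If no cell is deep, every cell has mass at most $0.01$.*
2. *The derivatives of positive order of $f*\kappa$ at $x$ are determined by at most two entries of the input, whose positions depend only on $x$.*

*Proof.* We have $-H-2\le f\le2$. By Theorem 4(a), $[W]_{1,\rho}\le\frac12$ and the oscillation of $W$ is at most $H+5=\log\alpha$.

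If $\|x-x'\|_\infty<r$, then $|i(x)-i(x')|\le1$. If the two points also lie in different cells, then $i(x)=i(x')=0$. So, for $x$ in cell $c$, the difference $f(x')-f(x)$ equals $0$, $z^c_{i(x)}$ or $-z^c_{i(x)+1}$, according to a pattern that does not depend on the input. These two entries determine $f*\kappa$ near $x$ up to an additive constant, which proves item 2.

The same observation shows that on cell $c$ the function $f*\kappa$ is an average of the numbers $-S^c_i$. Hence $|W|\le2.5$ on every cell that is not deep. If there is no deep cell, each cell has mass at most $e^5/M<0.01$.

In a deep cell, $W\le-H+2.5$ wherever $t(x)\ge(n+1)r$. This region fills a fraction at least $(1-\frac1{2d})^d\ge\frac12$ of the cell. The mass outside the deep cell, divided by the mass inside it, is therefore at most
$$2Me^{5-H}=2e^{10}M/\alpha<0.01.\qquad∎$$

## 5. Quantum–Classical Separation

### 5.1 Proof of the main theorem

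*Proof of Theorem 1.* Condition (1) gives $\alpha^{1/d}\le1/\rho$, so the upper bounds follow from Theorem 3. For the lower bounds, consider a sampler that is $\frac1{10}$-accurate on the trigonometric polynomials in $\mathscr W^1(\alpha,\frac12,\rho)$. We may assume that it makes at most $\alpha/\rho$ queries, since otherwise there is nothing to prove.

*Step 1 (simulation).* Given an input to $\mathrm{Drift}_M$, draw $R$ and run the sampler on $f*\kappa+R$. By Proposition 1, each of its queries costs two entry queries classically, or four quantumly with uncomputation.

*Step 2 (decision).* By Theorem 4(b), the output law is within $\frac1{50}$ of the output law on $W$, where the sampler is accurate. If there is a deep cell, the output lands in it with probability at least $0.99-0.1-0.02=0.87$. If there is none, each cell receives the output with probability at most $0.13$.

Perform two independent runs, with independent copies of $R$, and accept if the two outputs lie in the same cell. The acceptance probability is at least $0.87^2>\frac23$ in the first case and at most $0.13$ in the second. This solves $\mathrm{Drift}_M$. Since that problem has finitely many inputs, the random choices can be replaced by a finite mixture.

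*Step 3 (parameters).* We have $M=\Theta(\alpha)$, while $H$, $\ell$ and $\log(nH)$ are all $O(\lambda)$. Lemma 5 and (4) give
$$N_{\rm cl}=\Omega\!\left(\frac{\alpha^{1-1/d}}{d\lambda^6\rho}\right),\qquad N_{\rm q}=\Omega\!\left(\frac{\alpha^{1/2-1/d}}{d\lambda^7\rho}\right),$$
with absolute constants. For $d=1$, apply the quantum bound to the subclass with barrier amplitude $\alpha_0$, which also satisfies (1). This gives $N_{\rm q}=\Omega(1/(\lambda^7\rho))$. ∎

### 5.2 Values and large barriers

*Proof of Theorem 2.* Keep the cells of Section 4.3, and let at most one of them be marked. Set $f=-H$ on the part of the marked cell where $t(x)\ge r$, and $f=0$ elsewhere. The class membership and the mass estimates of Proposition 1 hold with the same proof.

Now $f*\kappa$ near $x$, including its value, depends only on whether the cell of $x$ is marked. Steps 1 and 2 therefore turn a sampler into an algorithm that detects one marked item among $M$. This requires $\Omega(M)$ classical queries and $\Omega(\sqrt M)$ quantum queries [23].

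For the upper bounds, each leg in Section 3 now costs two evaluations of $V$, so that $C_j=\tilde O(1)$. ∎

*Proof of Corollary 1.* Let $\lambda_*=\log(dk\rho^{-d-1})$ and
$$\alpha'=\min\{\alpha,\ (C_0d\lambda_*^2\rho)^{-d}\}.$$
For small $\rho$, we have $\alpha_0\le\alpha'\le\rho^{-d}$, and $\alpha'$ satisfies (1). Since $d$ is fixed, $\alpha'=\tilde\Omega(\min\{\alpha,\rho^{-d}\})$. Applying Theorem 1 to the subclass with amplitude $\alpha'$ gives the lower bounds. The upper bounds follow from Theorem 3 when $\alpha\le\rho^{-d}$, and from Appendix A.2 otherwise. ∎

**Remark 2 (Scope).** We count queries only, and make no claim about gate complexity. The order $k$ enters the lower bounds only through $\log k$. It must be finite when $s=1$, since the whole Taylor series at one point determines an analytic potential. Our full oracle returns $V$, whereas the classical bound of [1] for $s>1$ also allows the normalized log-density and $k=\infty$.

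## Appendix A: Details of the Upper Bound Results

### A.1 Proof of Lemma 1

The function $g(t)=\partial_jV(x+te_j)$ satisfies
$$|g^{(b)}|\le\xi((b+1)!)^s\rho^{-b-1}\le\frac\xi\rho\left(\frac{(b+1)^s}\rho\right)^b.$$
Cut the segment into pieces of length at most $h_0=\rho/(2(b+1)^s)$, and interpolate $g$ at $b$ Chebyshev nodes on each piece. The Lagrange remainder is at most
$$h_0^b\|g^{(b)}\|_\infty/b!\le2^{-b}\xi/\rho.\tag{5}$$
The integral of the interpolant therefore has error at most $\eta/2$. Rounding the answers to a sufficiently fine fixed precision adds at most $\eta/2$. The number of queries is $b\lceil u/h_0\rceil$. ∎

### A.2 The case $\alpha>\rho^{-d}$ in fixed dimension

Stop the tree at depth $J=\lceil\log_9\rho^{-d}\rceil$, so that the leaves have sides $O(\rho)$. Cut each leaf into $O(b^{sd})$ boxes with sides at most $h_0$, and interpolate $\nabla V$ on a product grid of $b^d$ Chebyshev nodes in each box.

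The bound (5) applies to every component of $\nabla V$ along every axis, and one-dimensional Chebyshev interpolation has operator norm at most $b$. Telescoping over the coordinates bounds the uniform error by $d\,b^{d-1}2^{-b}\xi/\rho$, so a logarithmic $b$ again suffices.

Define the last leg of $\hat V$ by integrating these interpolants. Then $\tilde O(1)$ queries evaluate all the candidates in a leaf, however many there are, and item 3 of Lemma 2 is not needed. The rest of Section 3 applies unchanged, with $9^J=O(\rho^{-d})$.

## Appendix B: Details of the Lower Bound Results

### B.1 Proof of the drift lemma

We may assume that $2q<n$, since otherwise the bound is trivial. Write $\operatorname{sinc}u=(\sin u)/u$.

*Step 1 (the distributions).* For each dyadic interval $I\subseteq\{1,\dots,n\}$ with $|I|\ge2$, let $\chi_I$ be the Haar function that equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Let $m=\ell+5$. Take independent variables $a_I$ with density proportional to $\operatorname{sinc}^{2m}(\ell t)$. Their characteristic function $\varphi$ vanishes outside $[-B,B]$, where $B=2m\ell\le12\ell^2$. For $\theta\in\mathbb R$, set
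$$Z_i=\frac\theta n+\sum_Ia_I\frac{\chi_I(i)}{|I|},\qquad z_i=\frac{\lfloor nZ_i\rfloor}n.$$

For $|u|\le m^{-1/2}$, we have $\operatorname{sinc}^{2m}u\ge(1-u^2/6)^{2m}\ge\frac23$, so $\int\operatorname{sinc}^{2m}\ge m^{-1/2}$. The integral over $|u|>2$ is at most $4^{1-m}/(2m-1)$. Hence $\Pr(|a_I|>2/\ell)\le4^{1-m}$. By a union bound, all the $|a_I|$ are at most $2/\ell$, except with probability $1/512$.

The $i$-th partial sum of $\chi_I/|I|$ lies in $[0,\frac12]$ and vanishes unless $i\in I$. Each $i$ lies in $\ell$ of the intervals. On the event above, the noise therefore changes each partial sum by at most $1$. Rounding changes it by at most $1$ more, so $z\in\mathcal Z_\theta$ for $\theta\in\{0,H\}$. Let $\nu_\theta$ be the law of $z$ conditioned on this event.

*Step 2 (sparse frequencies).* Identify entries with their residues modulo an integer $D>2H+8$. This loses no information on $\mathcal Z_0\cup\mathcal Z_H$, and it makes the alphabet finite. For $Z\in\mathbb R^n$, let $A(Z)$ be the acceptance probability on the rounded and reduced string.

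The function $A$ takes values in $[0,1]$ and is $D$-periodic in each coordinate. By the polynomial method [7], it is a finite sum of functions that each depend on at most $2q$ coordinates. Its Fejér means $A_T$ are therefore trigonometric polynomials with values in $[0,1]$, whose frequencies $y\in\mathbb R^n$ have at most $2q$ nonzero entries.

The means converge to $A$ at each point of continuity. Every $Z_i$ has a density, so $Z$ is almost surely such a point. Thus $\mathbb E_\theta A_T(Z)\to\mathbb E_\theta A(Z)$ for each $\theta$.

*Step 3 (the surviving frequencies have small mean).* Expand a frequency in the Haar basis as $y=\bar y\,\mathbf 1+\sum_Ic_I\chi_I$, where $\bar y$ is the mean of $y$ and $c_I=\langle y,\chi_I\rangle/|I|$. Then
$$\mathbb E_\theta\,e^{i\langle y,Z\rangle}=e^{i\theta\bar y}\prod_I\varphi(c_I).$$
Suppose the product is nonzero. Then all $|c_I|\le B$, so $|y_i-\bar y|\le\ell B$ for every $i$. Some $y_i$ is zero, so $|\bar y|\le\ell B$ and $\|y\|_\infty\le2\ell B$. Using sparsity a second time,
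$$|\bar y|\le\frac{2q}n\cdot2\ell B\le\Gamma:=\frac{48q\ell^3}n.$$

*Step 4 (Bernstein's inequality).* The function $\theta\mapsto\mathbb E_\theta A_T(Z)-\frac12$ is an exponential sum with frequencies in $[-\Gamma,\Gamma]$, and it is bounded by $\frac12$ on $\mathbb R$. By Bernstein's inequality, its derivative is bounded by $\Gamma/2$. Letting $T\to\infty$ gives
$$|\mathbb E_HA-\mathbb E_0A|\le\Gamma H/2.$$
The conditioning in Step 1 changes each expectation by at most $1/512$, which proves Lemma 4. ∎

### B.2 Proof of the masking theorem

Set
$$N=(2q+1)(k+1),\quad K=\lceil C_1(dNL/\rho)^2\rceil,\quad\sigma=32L\rho,\quad\Omega=\frac{4K}\sigma,\quad r=2\sigma(1+\log2K),$$
where $C_1$ is a large absolute constant. The radius $r$ has the stated size. We have $N\le K$, and each of $d,q,L,N,\Omega$ lies between $1$ and $K/\rho$. For any given absolute constant $C$, taking $C_1$ large ensures that
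$$(CK/\rho)^{CdN}\le2^{K/8}.\tag{6}$$
All the smallness claims below follow from (6).

#### The two kernels

We use the classical convolution of box functions [24]. Let $\gamma$ be the density on $\mathbb T$ of $\sum_{j=1}^{2K}\sigma U_j/j$, where the $U_j$ are independent and uniform on $[-1,1]$. It is of class $C^{2K-2}$, it is supported within distance $r/2$ of the origin, and
$$\hat\gamma(\omega)=\prod_{j=1}^{2K}\operatorname{sinc}(\sigma\omega/j).$$
Let $\gamma^\flat$ be its Fourier truncation to $|\omega|\le\Omega$. Set $\kappa=\gamma^{\otimes d}$ and $\kappa^\flat=(\gamma^\flat)^{\otimes d}$.

The derivative of the $j$-th box is a measure of total variation at most $j/\sigma$. Hence $\|\gamma^{(m)}\|_1\le m!\,\sigma^{-m}$ for $0\le m\le K$.

For $|\omega|>\Omega$, the $j$-th factor of $\hat\gamma(\omega)$ is bounded by $j/(\sigma|\omega|)\le\Omega/(2|\omega|)$. Use the first of these bounds for $j\le m$ and the second for $j>K$. This gives
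$$\sum_{|\omega|>\Omega}|\omega|^m|\hat\gamma(\omega)|\le\zeta\,m!\,\sigma^{-m}\quad(0\le m\le K),\qquad\zeta:=4\Omega\,2^{-K}.\tag{7}$$
So $\|(\gamma^\flat)^{(m)}\|_1\le(1+\zeta)m!\,\sigma^{-m}$ for $m\le K$. By Bernstein's inequality in $L^1$, each further derivative costs a factor of at most $\Omega=4K/\sigma$. Therefore
$$\|(\gamma^\flat)^{(m)}\|_1\le(1+\zeta)\,m!\,(4/\sigma)^m\qquad\text{for all }m\ge0.$$
Since $(1+\zeta)^d\le2$, every $a\ne0$ satisfies
$$\|\partial^a(f*\kappa^\flat)\|_\infty\le2L\,a!\,(8L\rho)^{-|a|}\le\tfrac14\,a!\,\rho^{-|a|}.\tag{8}$$

Next let $h=f*\kappa^\flat-f*\kappa$, and define the norm
$$\|g\|_{(N)}=\sum_{\omega\in\mathbb Z^d}|\hat g(\omega)|\prod_{j=1}^d(1+2|\omega_j|)^N.$$
By (7), the sum of $(1+2|\omega|)^N|\hat\gamma(\omega)|$ over $|\omega|>\Omega$ is at most $\zeta(3N/\sigma)^N\le\zeta\Omega^N$. Its sum over all integers $\omega$ is at most $2(3\Omega)^{N+1}$. Every frequency of $h$ has a coordinate larger than $\Omega$ in absolute value, and $|\hat f|\le L$. Hence
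$$\|h\|_\infty\le\|h\|_{(N)}\le Ld\,\zeta\Omega^N\big(2(3\Omega)^{N+1}\big)^{d-1}\le2^{-3K/4}.\tag{9}$$

#### The mask and part (a)

Let $e_1,\dots,e_P$ list the functions $\cos\langle\omega,x\rangle$ and $\sin\langle\omega,x\rangle$ with $\|\omega\|_\infty<N$, so that $P=2(2N-1)^d$. Repetitions in this list do no harm. For $u\in\mathbb R^P$, set
$$R_u=\eta\sum_{i=1}^Pu_ie_i,\qquad\eta=2^{-K/4}.$$
Draw the $u_i$ independently with density $|\psi|^2$, where
$$\psi(t)\propto\frac{\sin(t+\mathrm i)}{t+\mathrm i}=\frac12\int_{-1}^1e^{-y}e^{\mathrm iyt}\,dy,\qquad|\psi(t)|^2\propto\frac{\sin^2t+\sinh^21}{1+t^2}.$$
Two properties of $\psi$ will be used. Its Fourier transform is supported in $[-1,1]$, and $\log|\psi|^2$ is $2$-Lipschitz.

The density is $O(t^{-2})$, so for an absolute constant $C$ the event $\|u\|_1\le CP^2$ has probability at least $1-\frac1{200}$. Let $R$ be $R_u$ conditioned on this event. Since $N^m\le e^Nm!$, every $a\in\mathbb N^d$ satisfies
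$$\|\partial^aR\|_\infty\le\eta\,CP^2e^{dN}a!\le\tfrac14a!.$$
Together with (8), (9) and $\rho\le1$, this proves part (a).

Conditioning changes each output law by at most $\frac1{200}$. For part (b), it therefore suffices to show that the output laws on
$$V^0=f*\kappa+R_u\qquad\text{and}\qquad V^1=V^0+h,$$
with $u$ unconditioned, are within $\frac1{100}$ of each other.

#### Interpolation at a few points

An *$m$-point functional* is a real linear combination of derivatives of order at most $k$, taken at no more than $m$ points.

**Lemma 6.** *Every $(2q+1)$-point functional $\Lambda$ satisfies $|\Lambda(g)|\le2\|g\|_{(N)}\max_i|\Lambda(e_i)|$.*

*Proof.* Fix a coordinate $j$. Let $w_1,\dots,w_N$ list the numbers $e^{\mathrm ix_j}$, where $x$ ranges over the points of $\Lambda$, each repeated at least $k+1$ times. For an integer $m\ge0$, the Hermite interpolant of $w^m$ at these nodes is
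$$\sum_{l<N}c_l\prod_{i\le l}(w-w_i).$$
Here the divided difference $c_l$ is a sum of $\binom ml$ monomials in the nodes, so $|c_l|\le\binom ml$. The coefficients of the interpolant therefore have $\ell^1$ norm at most
$$\sum_{l<N}\binom ml2^l\le(1+2m)^N.$$
Substituting $w=e^{\mathrm it}$ gives a trigonometric polynomial of degree less than $N$ that agrees with $e^{\mathrm imt}$ to order $k$ at each $x_j$. Complex conjugation handles $m<0$.

Now multiply these interpolants over the coordinates. The product has the same derivatives up to order $k$ as $e^{\mathrm i\langle\omega,x\rangle}$ at every point of $\Lambda$. Hence
$$|\Lambda(e^{\mathrm i\langle\omega,\cdot\rangle})|\le2\max_i|\Lambda(e_i)|\prod_j(1+2|\omega_j|)^N.$$
Sum over the Fourier series of $g$, which can be differentiated $k$ times term by term because $N\ge k$. ∎

Write $\Lambda^\circ=(\eta\Lambda(e_i))_i\in\mathbb R^P$, so that $\Lambda(R_u)=\langle\Lambda^\circ,u\rangle$. By Lemma 6 and (9), every $(2q+1)$-point functional satisfies
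$$|\Lambda(h)|\le\delta\,\|\Lambda^\circ\|_\infty,\qquad\delta:=2^{1-K/2}.\tag{10}$$
Fix any set of at most $2q+1$ points. For the functionals at these points, (10) says that $\Lambda^\circ\mapsto\Lambda(h)$ is a well-defined linear map of norm at most $\delta$. By the Hahn–Banach theorem, there is $v\in\mathbb R^P$ with
$$\|v\|_1\le\delta,\qquad\phi(R_v,x)=\phi(h,x)\quad\text{at each of these points}.\tag{11}$$

#### Classical algorithms

Fix the seed. We may assume that the algorithm queries exactly $q$ distinct points.

For a fixed tuple $\mathbf x$ of distinct points, the linear map from $u$ to the answers for $R_u$ is onto. Indeed, by Lemma 6, a functional with $\Lambda^\circ=0$ annihilates every trigonometric polynomial, so all its coefficients vanish. The answers for $V^0$ and $V^1$ at $\mathbf x$ thus have densities $g^0_{\mathbf x}$ and $g^1_{\mathbf x}$, obtained by integrating the density of $u$ over fibers.

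By (11), passing from $V^0$ to $V^1$ has the same effect on these answers as translating $u$ by $v$. Since $\log|\psi|^2$ is $2$-Lipschitz, this translation changes the density of $u$ pointwise by a factor of at most $e^{2\delta}$. So $g^1_{\mathbf x}\ge e^{-2\delta}g^0_{\mathbf x}$ everywhere, for every $\mathbf x$.

In an adaptive run, each query point is a function of the earlier answers. By induction, the conditional law of $u$ given those answers is the same as if the points had been fixed in advance. The transcript $o$ therefore has density $g^0_{\mathbf x(o)}(o)$ or $g^1_{\mathbf x(o)}(o)$, where $\mathbf x(o)$ is the tuple of points queried along $o$. The two transcript laws are within $1-e^{-2\delta}<\frac1{100}$ of each other.

#### Quantum algorithms

Fix the seed, and with it $X$ and the encoding. Adjoin a register $L^2(\mathbb R^P)$ that holds $u$, initially in the state $\Psi=\psi^{\otimes P}$. Let $O^0$ and $O^1$ be the oracles for $V^0$ and $V^1$, controlled by this register. Tracing out the register gives the output laws averaged over $u$. Let $y$ denote the Fourier variable dual to $u$. A *multiplier* is an operator of multiplication by a bounded function of $y$.

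*Step 1 (Fourier support).* For $x\in X$, let $Y_x\subseteq\mathbb R^P$ be the subspace of all $\Lambda^\circ$ for which $\Lambda$ is a one-point functional at $x$. Define the increasing sets
$$\Sigma_t=[-1,1]^P+\bigcup_{x_1,\dots,x_t\in X}(Y_{x_1}+\dots+Y_{x_t}),\qquad\Sigma_0=[-1,1]^P.$$
The block $O^0_x$ of the oracle at address $x$ depends on $u$ only through its orthogonal projection onto $Y_x$. It therefore acts trivially on the second factor of $L^2(Y_x)\otimes L^2(Y_x^\perp)$, and it commutes with every multiplier that is constant on cosets of $Y_x$.

The indicator of $\Sigma_t+Y_x$ is such a multiplier, and $\Psi$ has Fourier support in $\Sigma_0$. By induction, the state after $t$ queries to $O^0$ has Fourier support in $\Sigma_t$.

*Step 2 (one unitary for all queries).* For each $y\in\Sigma_q$, choose a $q$-point functional $\Lambda_y$ with $\|y-\Lambda_y^\circ\|_\infty\le1$. To make the choice measurable, take the first tuple in $X^q$ that works, and then the coefficient vector of least Euclidean norm. Let $G$ be the multiplier that equals $e^{\mathrm i\Lambda_y(h)}$ on $\Sigma_q$ and $1$ elsewhere.

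On $\Sigma_0$ we have $\|\Lambda_y^\circ\|_\infty\le2$, so (10) gives
$$\|G\Psi-\Psi\|\le2\delta.\tag{12}$$

*Step 3 ($G$ nearly converts one oracle into the other).* We claim that every unit vector $\Phi$ with Fourier support in $\Sigma_t$, where $t<q$, satisfies
$$\|GO^0\Phi-O^1G\Phi\|\le4\delta.\tag{13}$$
The address blocks are orthogonal, so it suffices to consider one address $x$. Take $v_x$ from (11) for the single point $x$. Let $T_x$ be the translation $u\mapsto u+v_x$ of the argument, which is the multiplier $e^{\mathrm i\langle y,v_x\rangle}$. Then $O^1_x=T_xO^0_xT_x^{-1}$. The left side of (13) therefore equals $\|[D_x,O^0_x]\Phi\|$, where $D_x=T_x^{-1}G$. On $\Sigma_q$, the multiplier $D_x$ has phase
$$\vartheta(y)=\Lambda_y(h)-\langle y,v_x\rangle.$$

Let $y,y'\in\Sigma_t+Y_x\subseteq\Sigma_q$ lie in the same coset of $Y_x$. Write $y-y'=\Lambda^\circ$, where $\Lambda$ is a functional at $x$. Then $\langle y-y',v_x\rangle=\Lambda(R_{v_x})=\Lambda(h)$, so
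$$\vartheta(y)-\vartheta(y')=(\Lambda_y-\Lambda_{y'}-\Lambda)(h).$$
The functional on the right involves at most $2q+1$ points, and
$$(\Lambda_y-\Lambda_{y'}-\Lambda)^\circ=(\Lambda_y^\circ-y)-(\Lambda_{y'}^\circ-y')$$
has sup norm at most $2$. By (10), $|\vartheta(y)-\vartheta(y')|\le2\delta$.

Take $y'$ to be the orthogonal projection of $y$ onto $Y_x^\perp$. This shows that, on $\Sigma_t+Y_x$, the multiplier $D_x$ is within $2\delta$ of a multiplier that is constant on cosets and so commutes with $O^0_x$. Both $\Phi$ and $O^0_x\Phi$ have Fourier support in $\Sigma_t+Y_x$, and (13) follows.

*Step 4 (hybrid argument).* The unitary $G$ acts only on the adjoined register, so it commutes with the algorithm's own unitaries. By (12) and (13), the final states of the two runs satisfy
$$\|G\Phi^0_{\rm final}-\Phi^1_{\rm final}\|\le(4q+2)\delta<\tfrac1{100}.$$
Since $G$ does not affect the output law, the two output laws are within $\frac1{100}$ of each other. This bound does not depend on $X$ or on the encoding. Averaging over the seed proves part (b) and completes the proof of Theorem 4. ∎
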